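\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{On the universality of quadratic images in robust nonconvex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Optimality conditions for the robust problem
\[
\inf\Big\{f(x):~g_0(x)+\sum_{i}\mu_ig_i(x)\le\beta,~~\forall~\mu_i\in[-1,1]\Big\}
\]
with quadratic data are often derived by assuming that a quadratic mapping $F$ has a convex image $F(\R^n)$, or a convex upper image $F(\R^n)+\inte\R^m_+$. We prove three universality theorems on the failure of this convexity. For every closed semialgebraic lower set $S\subsetneq\R^p$, some upper image has complement exactly $S\times\R^k_-$, where $k\le1000(p+3)$ however complicated $S$ is. For every semialgebraic $S\subsetneq\R^p$, some image has complement exactly $S\times\{0\}$; here the number of extra components cannot be bounded in terms of $p$. A real joint numerical range can contain the boundary of its convex hull and omit from that hull a set of any prescribed finite homotopy type. As a consequence of the first theorem, a fixed number of interval parameters suffices to make the robust optimal value any prescribed continuous nonincreasing semialgebraic function of $\beta<0$.
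\end{abstract}

\maketitle

\section{Introduction and notation}

Consider the robust quadratic optimization problem
\begin{equation}\label{prob}
\operatorname{val}(\beta)\doteq\inf\Big\{f(x):~g_0(x)+\sum_{i=1}^{k_0}\mu_ig_i(x)\le\beta,~~\forall~\mu\in[-1,1]^{k_0}\Big\},
\end{equation}
where $f,g_0,\dots,g_{k_0}$ are quadratic functions, that is, real polynomials of degree at most two. Jeyakumar and Li \cite{JL} studied the case of one interval parameter in the Hessian and one in the linear term. Flores-Baz\'an, Garc\'{\i}a and P\'erez \cite{FGP} found a gap in their argument and treated two-sided constraints. Both papers rest on a convexity hypothesis. In \cite{JL} it concerns the image of three quadratic forms. In \cite{FGP} it is obtained from the convexity of the \emph{upper image}
\[
\Omega(F)\doteq F(\R^n)+\inte\R^m_+=\{y\in\R^m:~F(x)<y\text{ has a solution}\}
\]
of a mapping $F$ made of five or nine quadratic forms.

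Such hypotheses go back to the theorem of Dines \cite{Dines} for two forms. Further convexity theorems and criteria appear in \cite{Beck,Brickman,FO1,FO2,Polyak}, and a recent criterion for the upper image of three forms appears in \cite{HN}. Ramana and Goldman \cite{RG} showed that convexity of an image is NP-hard to recognize. This leaves the inverse question: \emph{when a quadratic image is not convex, what can it be?} Any substitute for the Dines theorem that is valid for many functions must be compatible with the answer.

The complement of $\Omega(F)$ is a closed semialgebraic lower set, and the complement of $F(\R^n)$ is semialgebraic. We prove that, once extra components are allowed, these are the only restrictions, in the following sense.
\begin{itemize}
\item Every closed semialgebraic lower set $S\subsetneq\R^p$ occurs as
\[
\Omega(F)=\R^{p+k}\setminus(S\times\R^k_-),\qquad k\le1000(p+3)
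\]
(Theorem \ref{upper}). The number of components of $F$ does not depend on the number or the degrees of the polynomials describing $S$.
\item Every semialgebraic $S\subsetneq\R^p$ occurs as $F(\R^n)=\R^{p+k}\setminus(S\times\{0\})$ for some $k$ (Theorem \ref{image}). In this case $k$ cannot be bounded, even for $p=1$ (Proposition \ref{limit}).
\end{itemize}
Both theorems have versions for quadratic forms and cones. These mappings have no positive definite combination with nonnegative weights. For definite forms we prove a topological statement instead.
\begin{itemize}
\item Every open semialgebraic set is homotopy equivalent to $\conv W\setminus W$, where $W$ is a real joint numerical range containing the boundary of its convex hull (Theorem \ref{holes}).
\end{itemize}
The first result implies that, with $k_0=5000$, the function $\operatorname{val}$ in \eqref{prob} can be any continuous nonincreasing semialgebraic function on $]-\infty,0[$ (Corollary \ref{robust}). Without uncertainty, the S-lemma makes it convex on the range of $\beta$ where the Slater condition holds.

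It is classical that a semialgebraic set is a projection of the solution set of a quadratic system, so it appears as a \emph{section} of a quadratic image. That construction freezes the right-hand sides of the auxiliary constraints and gives no control when they move. In Theorems \ref{upper} and \ref{image} the whole set is prescribed. These results are in the spirit of Mn\"ev's universality theorem \cite{Mnev} and of the inverse problem for polynomial images of unrestricted degree \cite{FG}. The stabilization of Bass, Connell and Wright \cite{BCW} lowers the degree of a polynomial mapping to three, but not to two. The idea of making a computation detect additive changes of its own gates comes from cryptography \cite{GIPST}; the real quadratic devices used here are different.

As for Theorem \ref{holes}, convexity of a joint numerical range is deduced from its boundary, under additional hypotheses, in \cite{GJK,DGVP}. The familiar hollow examples are spheres and the singular positive semidefinite matrices of trace one (compare \cite{Barvinok}); they omit a convex set. Our proof starts from the second example. To our knowledge, the three theorems are new.

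Section \ref{prelim} contains three lemmas, Section \ref{main} the main results, and Section \ref{back} the application to \eqref{prob}.

Inequalities between vectors are componentwise, and $\one=(1,\dots,1)$. A set $S$ is a \emph{lower set} if $S-\R^p_+\subseteq S$, and a \emph{cone} if $\lambda S=S$ for all $\lambda>0$. A \emph{quadratic mapping} has quadratic functions as components. We use the Tarski--Seidenberg theorem freely, together with the following two facts.
\begin{itemize}
\item[(M)] Every semialgebraic subset of $\R^p$ equals $\{u:\exists~y\in\R,~h(u,y)=0\}$ for some polynomial $h$ (Motzkin \cite{Motzkin}).
\item[(G)] A continuous semialgebraic function on a closed semialgebraic set is bounded in absolute value by $c(1+\|x\|^2)^M$ for some $c>0$ and $M\in\mathbb N$ \cite[Proposition 2.6.2]{BCR}.
\end{itemize}

\section{Preliminary results: computing with quadratic inequalities}\label{prelim}

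We say that a polynomial mapping $P(\xi)$ has \emph{cost at most $L$} if there are polynomials $P_1,\dots,P_L$ such that each $P_j$ is the square of an affine function of $(\xi,P_1,\dots,P_{j-1})$, and $P$ is an affine function of $(\xi,P_1,\dots,P_L)$. Affine operations are free, and a product costs two squarings. Every polynomial mapping has finite cost.

\begin{lemma}\label{enclose}
Let $P$ have cost at most $L$, and put $N=3L$. There are affine functions $\alpha_j,\beta_j$ of $(\xi,z_1,\dots,z_{j-1})$, $j=1,\dots,N$, and an affine mapping $\ell(\xi,z)$ such that
\begin{itemize}
\item[$(a)$] if $z_j\ge\alpha_j\beta_j$ for all $j$, then $\ell(\xi,z)\ge P(\xi)$;
\item[$(b)$] if $z_j=\alpha_j\beta_j$ for all $j$, then $\ell(\xi,z)=P(\xi)$.
\end{itemize}
\end{lemma}

\begin{proof}
Say that two affine functions $(l,h)$ enclose a polynomial $g(\xi)$ if the inequalities introduced so far imply $l\le g\le h$, and the corresponding equalities imply $l=g=h$. The coordinates of $\xi$ are enclosed, and so is every affine function of enclosed polynomials. Suppose that $(l,h)$ encloses $g$, and put $\delta=h-l$. Introduce three variables with
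\[
z\ge h\cdot h,\qquad z'\ge(-h)\cdot h,\qquad z''\ge\delta\cdot(1+z+\delta).
\]
Then $|g^2-h^2|\le\delta(2|h|+\delta)\le z''$. Under the equalities we have $\delta=z''=0$ and $z=-z'=g^2$. Hence $(-z'-z'',z+z'')$ encloses $g^2$. Apply this to each of the $L$ squarings.
\end{proof}

The next lemma replaces one strict inequality by five. The five can be satisfied with any margin, but a slight relaxation of any one of them lets the original inequality fail. For $a,b,c,d\in\R^2$ write $[a,b]=\det(a,b)$ and
\[
\Gamma(a,b,c,d)\doteq\big([a,c],\,[c,b],\,[b,d],\,[a,d],\,[c,d]\big).
\]

\begin{lemma}\label{five}
Let $a,b\in\R^2$ and $R,\varepsilon>0$.
\begin{itemize}
\item[$(a)$] If $\Gamma(a,b,c,d)>0$ for some $c,d$, then $[a,b]>0$.
\item[$(b)$] If $[a,b]>0$, then $\Gamma(a,b,c,d)>R\one$ for some $c,d$.
\item[$(c)$] If $[a,b]<-2(R+1)^2/\varepsilon$ and $\iota\in\{1,\dots,5\}$, there are $c,d$ with $\Gamma_\iota>-\varepsilon$ and $\Gamma_i>R$ for all $i\ne\iota$.
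\end{itemize}
\end{lemma}

\begin{proof}
The Pl\"ucker relation reads $[a,b]\,\Gamma_5=\Gamma_1\Gamma_3+\Gamma_2\Gamma_4$, which gives $(a)$. If $[a,b]\neq0$, the numbers $\Gamma_1,\dots,\Gamma_4$ can be prescribed freely by the choice of $c,d$. For $(b)$, take all four large. For $(c)$ with $\iota=5$, take all four equal to $R+1$. For $\iota=1$, take $\Gamma_1=-\varepsilon/2$, $\Gamma_2=\Gamma_4=R+1$ and $\Gamma_3\to+\infty$; then $\Gamma_5\to+\infty$. The other cases are symmetric.
\end{proof}

The last lemma is the reason why few components suffice. It stores all the complexity of a set in a small number of \emph{convex} quadratic inequalities.

\begin{lemma}\label{store}
Let $T\subseteq\R^p$ be nonempty, open and semialgebraic, with $T+\R^p_+=T$. Put $r=4p+12$. There are positive semidefinite quadratic forms $q=(q_1,\dots,q_r)$ in a vector variable $x$, and a polynomial mapping $P(x,\zeta,\chi)\in\R^p$ of cost at most $31p+94$, where $\zeta\in\R^r$ and $\chi$ is a further vector variable, such that
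\begin{itemize}
\item[$(a)$] $P(x,\zeta,\chi)\in T$ whenever $\zeta\ge q(x)$;
\item[$(b)$] for all $u\in T$ and $R>0$ there is $(x,\zeta,\chi)$ with $P(x,\zeta,\chi)=u$ and $\zeta>q(x)+R\one$.
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{Step 1: One strict inequality.} Take $h$ for $T$ as in (M). It has no zero on the closed set $(\R^p\setminus T)\times\R$. Applying (G) to $1/h^2$, we find $c,M$ such that
\[
\phi(u,y)\doteq1-c\,h(u,y)^2(1+\|u\|^2+y^2)^M
\]
is nonpositive on that set. Since $\phi=1$ where $h=0$,
\begin{equation}\label{Tphi}
T=\{u:~\exists~y\in\R,~\phi(u,y)>0\}.
\end{equation}
Let $\widehat\phi(\sigma_1,\dots,\sigma_{p+2})$ be a form of some degree $D\ge1$ with $\widehat\phi(1,u,y)=\phi(u,y)$.

\smallskip\noindent
\textbf{Step 2: A resolvent detecting the sign of $\widehat\phi$.} We encode monomials by weighted paths, as in \cite{Valiant}. To each term $c_I\sigma_{i_1}\cdots\sigma_{i_D}$ of $\widehat\phi$ attach a path with $D$ edges, of weights $\sigma_{i_1},\dots,\sigma_{i_D}$, and call $c_I$ its coefficient. Add one more path with $D+1$ edges, all weighted by a new variable $\sigma_0$, with coefficient $-K$, where $K=2^{D+2}\sum_I|c_I|$. Let
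\[
B(\sigma)=\sum_{i=0}^{p+2}\sigma_iB_i
\]
be the symmetric weighted adjacency matrix of the disjoint union of these paths. Every vertex has degree at most two, so $\|B_i\|\le2$. Let $a$ be the vector carrying each coefficient at the first vertex of its path, and $b$ the vector carrying $1$ at each last vertex; their other entries are zero.

Put $J=2p+6$ and $\kappa=1/J$, and suppose that
\begin{equation}\label{small}
|\sigma_i|<\sigma_0<\kappa,\qquad i=1,\dots,p+2.
\end{equation}
Then $\|B(\sigma)\|\le2\sigma_0<1/2$, so $Z\doteq I-B(\sigma)$ is positive definite. Set $\theta(\sigma)\doteq a^\top Z^{-1}b$.

Expand $Z^{-1}=\sum_jB(\sigma)^j$. The entry joining the ends of a path with $D$ edges is the product of its weights, up to an error of at most $\sum_{j>D}(2\sigma_0)^j\le2^{D+2}\sigma_0^{D+1}$. For the additional path, this entry lies between $\sigma_0^{D+1}$ and $2^{D+2}\sigma_0^{D+1}$. Therefore
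\begin{equation}\label{sandwich}
\widehat\phi(\sigma)-K(1+2^{D+2})\sigma_0^{D+1}\le\theta(\sigma)\le\widehat\phi(\sigma).
\end{equation}

\smallskip\noindent
\textbf{Step 3: Two variational principles.} The identity
\[
Z=\sum_{i=0}^{p+2}\Big((\kappa+\sigma_i)\big(I-\tfrac12B_i\big)+(\kappa-\sigma_i)\big(I+\tfrac12B_i\big)\Big)
\]
has the form $Z=\sum_{j=1}^J\lambda_jA_j$. Here the matrices $A_j\succeq0$ are constant, and the $\lambda_j$ are affine in $\sigma$ and positive under \eqref{small}. Put $a_\pm=a\pm b$. For $\tau\in\R$ we have
\begin{align*}
\tau^2a_+^\top Z^{-1}a_+&=\max_{x_0}\Big\{2\tau a_+^\top x_0-\sum_{j=1}^J\lambda_jx_0^\top A_jx_0\Big\},\\
\tau^2a_-^\top Z^{-1}a_-&=\min_{x_1,\dots,x_J}\Big\{\sum_{j=1}^J\frac{\|x_j\|^2}{\lambda_j}:~\sum_{j=1}^JA_j^{1/2}x_j=\tau a_-\Big\}.
\end{align*}
These are the Dirichlet and Thomson principles. The first is immediate. For the second, put $w=\tau Z^{-1}a_-$ and add the inequalities
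\[
\|x_j\|^2/\lambda_j\ge2x_j^\top A_j^{1/2}w-\lambda_jw^\top A_jw,
\]
which are equalities at the feasible point $x_j=\lambda_jA_j^{1/2}w$.

Let $x=(\tau,x_0,\dots,x_J)$ range over the linear space defined by $\sum_jA_j^{1/2}x_j=\tau a_-$, which does not depend on $\sigma$. On it define $r=2J$ positive semidefinite forms by
\[
q_j(x)=x_0^\top A_jx_0,\qquad q_{J+j}(x)=\|x_j\|^2,\qquad j=1,\dots,J.
\]
Since $4\theta=a_+^\top Z^{-1}a_+-a_-^\top Z^{-1}a_-$, we obtain
\begin{equation}\label{cert}
2\tau a_+^\top x_0-\sum_{j=1}^J\Big(\lambda_jq_j(x)+\frac{q_{J+j}(x)}{\lambda_j}\Big)\le4\tau^2\theta(\sigma),
\end{equation}
with equality for some $x$ having $\tau=1$.

\smallskip\noindent
\textbf{Step 4: A short list of tests.} Take variables $u\in\R^p$, $y,\varepsilon,\sigma_0\in\R$ and $\omega\in\R^J$, and substitute $(\sigma_1,\dots,\sigma_{p+2})=\varepsilon(1,u,y)$. Let $C_1,\dots,C_{4p+13}$ be the polynomials
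\begin{gather*}
\varepsilon,\qquad\kappa-\sigma_0,\qquad\sigma_0\pm\sigma_i~~(1\le i\le p+2),\qquad\lambda_j\omega_j-1~~(1\le j\le J),\\
2\tau a_+^\top x_0-\sum_{j=1}^J(\lambda_j\zeta_j+\omega_j\zeta_{J+j}).
\end{gather*}
Suppose that all the $C_i$ are positive and $\zeta\ge q(x)$. Then \eqref{small} holds, and \eqref{cert} gives $\theta(\sigma)>0$. By \eqref{sandwich}, $\varepsilon^D\phi(u,y)>0$, so $u\in T$.

Conversely, let $u\in T$. Choose $y$ by \eqref{Tphi}, and put $\sigma_0=\varepsilon(2+\|u\|+|y|)$. For small $\varepsilon>0$, \eqref{small} holds and \eqref{sandwich} gives $\theta(\sigma)>0$. Take $x$ with $\tau=1$ and equality in \eqref{cert}. Take $\omega_j$ slightly above $1/\lambda_j$ and $\zeta$ slightly above $q(x)$. Then all the $C_i$ are positive. They stay positive when $(x,\zeta)$ is replaced by $(\rho x,\rho^2\zeta)$ with $\rho>0$, so we can also achieve $\zeta>q(x)+R\one$.

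\smallskip\noindent
\textbf{Step 5: Conclusion.} Fix $u^0\in T$, introduce variables $\psi_i$, and set
\[
P\doteq u+\big(1+\|u-u^0\|^2\big)\sum_i(1-\psi_i^2C_i)^2\,\one,\qquad\chi=(u,y,\varepsilon,\sigma_0,\omega,\psi).
\]
Let $\zeta\ge q(x)$. If all the $C_i$ are positive, then $P\ge u$ and $u\in T$. Otherwise the sum is at least $1$, and $P\ge u^0$. This proves $(a)$. For $(b)$, use Step 4 and $\psi_i=C_i^{-1/2}$.

The $C_i$ require $(p+1)+3J+1=7p+20$ products. Each term of the sum requires four more squarings, $\|u-u^0\|^2$ requires $p$, and the last product two. The total is $2(7p+20)+4(4p+13)+p+2=31p+94$.
\end{proof}

\section{The main results}\label{main}

A model for the first theorem is $F(x)=(x_1x_2,x_2x_3,x_3x_1)$. Its components cannot all be negative, while $F(\delta,\delta,-R/\delta)=(\delta^2,-R,-R)$. By symmetry, $\Omega(F)=\R^3\setminus\R^3_-$.

\begin{theorem}[Universality of upper images]\label{upper}
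Let $p\ge1$ and $k=954p+2897$. For a set $S\subsetneq\R^p$, the following assertions are equivalent:
\begin{itemize}
\item[$(a)$] $S$ is a closed semialgebraic lower set;
\item[$(b)$] there are $n$ and a quadratic mapping $F:\R^n\to\R^{p+k}$ with
\[
\Omega(F)=\R^{p+k}\setminus(S\times\R^k_-).
\]
\end{itemize}
If these hold and $S$ is a cone, the components of $F$ can be taken to be quadratic forms.
\end{theorem}

\begin{proof}
Under $(b)$, $S=\{u:(u,0)\notin\Omega(F)\}$, and $(a)$ follows. Assume $(a)$, and put $T=\R^p\setminus S$.

\smallskip\noindent
\textbf{Step 1: The construction.} Take $q$ and $P(\xi)$, $\xi=(x,\zeta,\chi)$, from Lemma \ref{store}. Apply Lemma \ref{enclose} to $P$, with $N=3(31p+94)$. Homogenize $\alpha_j,\beta_j,\ell$ with a variable $t$, so that they become linear. Introduce variables $z'_1,\dots,z'_N$ and $w_0,\dots,w_r$, and let $\mathcal E$ be the list of quadratic forms
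\[
e_j=tz_j-\alpha_j\beta_j,\quad e_j'=tz_j'+\alpha_j\beta_j\quad(1\le j\le N),\qquad tw_i\quad(0\le i\le r).
\]
Each $e\in\mathcal E$ is a determinant $[a_e,b_e]$ with $a_e,b_e\in\R^2$ linear in the variables. For instance, $e_j=[(t,\alpha_j),(\beta_j,z_j)]$. Give each $e$ its own new variables $c_e,d_e\in\R^2$, and let $G$ have the components
\[
-\Gamma(a_e,b_e,c_e,d_e)\quad(e\in\mathcal E),\qquad q_i(x)-t\zeta_i\quad(1\le i\le r).
\]
Their number is $5(2N+r+1)+r=k$. Define
\[
H\doteq t\ell+\Big(w_0\sum_{j=1}^N(z_j+z_j')+\sum_{i=1}^rw_i\zeta_i\Big)\one\in\R^p.
\]
All components of $(H,G)$ are quadratic forms. Let $F$ be the restriction of $(H,G)$ to $t=1$.

For $t=1$ and any fixed $\xi$, the values of the forms in $\mathcal E$ can be prescribed freely. They determine $z,z',w$ recursively and continuously, and $z_j+z_j'=e_j+e_j'$. Fix $(u,v)\in\R^p\times\R^k$ and $R>\max_i|v_i|$.

\smallskip\noindent
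\textbf{Step 2: If $(u,v)\in\Omega(F)$ and $v\le0$, then $u\in T$.} There is a point with $H<u$ and $G<0$. At this point $\zeta>q(x)\ge0$, and all the forms in $\mathcal E$ are positive by Lemma \ref{five}$(a)$. Hence $u>H\ge\ell\ge P(\xi)$. Since $P(\xi)\in T$, we get $u\in T$.

\smallskip\noindent
\textbf{Step 3: If $u\in T$, then $(u,v)\in\Omega(F)$.} As $T$ is open, Lemma \ref{store}$(b)$ provides $\xi$ with $P(\xi)<u$ and $\zeta>q(x)+R\one$. Give every form in $\mathcal E$ the value $\delta>0$. By Lemma \ref{enclose}$(b)$, $H\to P(\xi)$ as $\delta\to0$, so $H<u$ for small $\delta$. By Lemma \ref{five}$(b)$, the $c_e,d_e$ can then be chosen so that $G<-R\one<v$.

\smallskip\noindent
\textbf{Step 4: If $v_\iota=\varepsilon>0$ for some $\iota$, then $(u,v)\in\Omega(F)$.} Start from $x=0$, $\chi=0$, $\zeta=(R+1)\one$, with all the forms in $\mathcal E$ equal to $1$. We change these values according to the position of $\iota$.

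$(i)$ The index $\iota$ is one of the five attached to $e=e_j$ or $e=e_j'$. Give $e$ a value below $-2N-2(R+1)^2/\varepsilon$. The coefficient of $w_0$ in $H$ is now negative. Let $w_0\to+\infty$.

$(ii)$ The index $\iota$ is one of the five attached to $tw_i$. The coefficient of $w_i$ in $H$ is $2N$ or $R+1$. Let $w_i\to-\infty$.

$(iii)$ We have $G_\iota=q_i(x)-\zeta_i$. Put $\zeta_i=-\varepsilon/2$ and let $w_i\to+\infty$.

The mapping $\ell$ does not involve $w$, so in each case all components of $H$ tend to $-\infty$, and eventually $H<u$. Parts $(b)$ and $(c)$ of Lemma \ref{five} then provide $c_e,d_e$ for which $G_\iota<\varepsilon$ and all other components of $G$ are below $-R$. Thus $G<v$. Steps 2--4 prove $(b)$.

\smallskip\noindent
\textbf{Step 5: Cones.} Let $S$, and hence $T$, be a cone, and leave $t$ free. Clearly $\Omega(H,G)\supseteq\Omega(F)$. Suppose that $(H,G)<(u,v)$ at some point, with $v\le0$. Then $tw_0>0$, so $t\ne0$. Dividing all variables by $t$ gives $t^{-2}(u,v)\in\Omega(F)$. By Step 2, $u\in T$. Hence $\Omega(H,G)=\Omega(F)$.
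\end{proof}

We turn to the image itself.

\begin{theorem}[Universality of images]\label{image}
For every semialgebraic set $S\subsetneq\R^p$ there are $n$, $k$ and a quadratic mapping $F:\R^n\to\R^{p+k}$ with
\[
F(\R^n)=\R^{p+k}\setminus(S\times\{0\}).
\]
If $S$ is a cone and $0\notin S$, the components of $F$ can be taken to be quadratic forms.
\end{theorem}

\begin{proof}
\textbf{Step 1: A polynomial mapping.} Take $h(u,y)$ for the nonempty set $\R^p\setminus S$ as in (M). We may assume $h\not\equiv0$, taking $h=y$ if $S=\emptyset$. The mapping
\[
\eta(u,y,y_1,y_2)=\big(y_1h(u,y),\,y_1y_2-1\big)
\]
is onto $\R^2$, because $h$ takes both zero and nonzero values. The zero set of $\eta$ projects onto $\R^p\setminus S$. So, with a new variable $u'\in\R^p$, the polynomial mapping $P(\xi)\doteq(u+\|\eta\|^2u',\eta)$ has image
\[
T\doteq\R^{p+2}\setminus(S\times\{0\}).
\]

\smallskip\noindent
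\textbf{Step 2: The construction.} Write $P(\xi)=\ell(\xi,z)$, where $z_j=\alpha_j^2$ for $j=1,\dots,L$, the mapping $\ell$ is affine, and $\alpha_j$ is affine in $(\xi,z_1,\dots,z_{j-1})$. Now regard the $z_j$ as free variables, and homogenize $\ell,\alpha_j$ with a variable $t$. Put
\[
a_j=t+\mathrm{i}\alpha_j,\qquad b_j=\alpha_j+\mathrm{i}z_j,\qquad e_j=\im(\overline a_jb_j)=tz_j-\alpha_j^2.
\]
With new variables $c_j,d_j,s\in\C$ and $w\in\C^{p+2}$, define
\begin{gather*}
G_j=\big(e_j+\im(\overline c_jd_j),~a_jd_j-b_jc_j\big)\in\R\times\C\qquad(1\le j\le L),\\
G_0=s^2+\sum_je_j\in\C,\qquad H=t\ell+\re(sw)\in\R^{p+2}.
\end{gather*}
Identifying $\C$ with $\R^2$, all components of $(H,G)$ are real quadratic forms. When $a_j\ne0$, the equation $G_j=(v_j,\gamma_j)$ is equivalent to
\begin{equation}\label{error}
d_j=\frac{\gamma_j+b_jc_j}{a_j},\qquad e_j=\frac{v_j-\im(\overline c_j\gamma_j/a_j)}{1+|c_j|^2/|a_j|^2}.
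\end{equation}

\smallskip\noindent
\textbf{Step 3: The fibre $G=0$.} Here $e_j=0$ for every $j$, by \eqref{error} if $a_j\ne0$ and trivially if $a_j=0$. Hence $s=0$. It follows that $H=t^2P(\xi/t)$ if $t\ne0$, and $H=0$ if $t=0$. All these values occur, with $c_j=d_j=s=0$.

\smallskip\noindent
\textbf{Step 4: The other fibres.} Prescribe $G_0=\gamma_0$ and $G_j=(v_j,\gamma_j)$, not all zero. Take $t=1$ and $\xi=0$, so that $a_j\ne0$. Since $a_j$ involves only $z_1,\dots,z_{j-1}$, every choice of $c_1,\dots,c_L$ determines $e_j$, $z_j$ and $d_j$ recursively through \eqref{error}.

We claim that some choice gives $\sum_je_j\ne\gamma_0$. If all the $(v_j,\gamma_j)$ vanish, then $\sum_je_j=0\ne\gamma_0$. Otherwise let $j$ be the last index with $(v_j,\gamma_j)\ne0$, and vary $c_j$ alone. The earlier $e_i$ are unchanged and the later ones are zero. The function $e_j$ is not identically zero and tends to zero as $|c_j|\to\infty$, so it is not constant. This proves the claim.

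Now choose $s$ with $s^2=\gamma_0-\sum_je_j$. Since $s\ne0$, $H$ takes every value as $w$ varies.

\smallskip\noindent
\textbf{Step 5: Conclusion.} The restriction of $(H,G)$ to $t=1$ attains every point with nonzero $G$-part, and on $G=0$ it attains exactly $T\times\{0\}$. This is the first assertion. If $S$ is a cone and $0\notin S$, then $T$ is a cone containing $0$. By Step 3, leaving $t$ free adds no further value.
\end{proof}

The next result shows that Theorem \ref{image} has no version with few components. It also explains why Lemma \ref{store} had to use convex inequalities. The use of Tverberg's theorem follows \cite{KLV}; see also \cite{LP}.

\begin{proposition}\label{limit}
Let $F:\R^n\to\R^m$ be a quadratic mapping.
\begin{itemize}
\item[$(a)$] If $\R^m\setminus F(\R^n)$ is bounded, its number of connected components is at most a constant depending only on $m$.
\item[$(b)$] If $\Omega(F)=\R^m\setminus(S\times\R^k_-)$ with $S\ne\emptyset$, the Hessian of each of the last $k$ components of $F$ has at most $m^3$ negative eigenvalues.
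\end{itemize}
\end{proposition}

\begin{proof}
Let $B$ be the symmetric bilinear mapping for which $B(x,x)$ is the quadratic part of $F$. Let $\epsilon\in\{1,-1\}$, and suppose that $\epsilon B_j$ is positive definite on a subspace of dimension greater than $m^3$. We claim that
\begin{equation}\label{ray}
F(\R^n)+\R_+e\subseteq F(\R^n)\quad\text{for some }e\in\R^m\text{ with }e_j=\epsilon.
\end{equation}
In that subspace choose successively $x_1,\dots,x_{m^2+1}$ with $B_j(x_i,x_i)=\epsilon$ and $B(x_i,x_l)=0$ for $i\neq l$. Each choice is subject to at most $m^3$ linear conditions.

Tverberg's theorem \cite{Tverberg} states that any $(s-1)(d+1)+1$ points of $\R^d$ can be split into $s$ groups whose convex hulls have a common point. Apply it to the points $B(x_i,x_i)$, with $d=m-1$ and $s=m+1$, and let $e$ be the common point. Within each group, combine the $x_i$ with the square roots of the convex weights. This gives $w_0,\dots,w_m$ with $B(w_i,w_i)=e$ and $B(w_i,w_l)=0$ for $i\ne l$. For any $x$ there is a unit vector $c\in\R^{m+1}$ such that $w=\sum_ic_iw_i$ satisfies $F'(x)w=0$. Then $F(x+\tau w)=F(x)+\tau^2e$, which proves \eqref{ray}.

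By \eqref{ray}, the complements of $F(\R^n)$ and of $\Omega(F)$ are stable under subtracting positive multiples of $e$. For $\epsilon=-1$ this proves $(b)$. In $(a)$ we may assume the complement nonempty. Then \eqref{ray} is impossible, so every Hessian has rank at most $2m^3$. Hence $F$ depends on at most $2m^4+m$ linear forms. The complements in question thus belong to a single semialgebraic family, which has finitely many topological types by Hardt's theorem \cite[Theorem 9.3.2]{BCR}.
\end{proof}

Finally we consider definite forms. The \emph{joint numerical range} of real symmetric matrices $M_1,\dots,M_m$ is
\[
W=\{(x^\top M_1x,\dots,x^\top M_mx):~\|x\|=1\}.
\]

\begin{theorem}[Universality of holes]\label{holes}
For every open semialgebraic set $U\subseteq\R^p$ there is a joint numerical range $W$, in some $\R^m$, such that $\conv W$ has nonempty interior, its boundary lies in $W$, and $\conv W\setminus W$ is homotopy equivalent to $U$.
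\end{theorem}

Taking for $U$ a regular neighbourhood of a polyhedron, we obtain the homotopy type of any finite simplicial complex.

\begin{proof}
\textbf{Step 1: An orthant.} We first find quadratic forms $g:\R^\nu\to\R^d$ with no common nonzero root such that the cone $O\doteq\inte\R^d_+\setminus g(\R^\nu)$ is homotopy equivalent to $U$.

After a semialgebraic homeomorphism, $U$ lies in the interior of the simplex $\Delta=\{u\ge0:\sum_iu_i\le1\}$. The compact set $\Delta\setminus U$ is a finite union of sets defined by nonstrict polynomial inequalities \cite[Theorem 2.7.2]{BCR}. Squared slack variables make it the projection of a compact algebraic set. With further variables for monomials, it is the projection, on the first $p$ coordinates, of a set $\{\xi:h(\xi)\le0\}$, where $h=(h_1,\dots,h_l)$ is quadratic and $h_1=\|\xi\|^2-R$. Let $\widehat h_j(t,\xi)$ be the homogenizations of degree two, and put
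\[
g(t,\xi,\sigma)=\Big(t^2-t\sum_{i=1}^p\xi_i,~t\xi_1,\dots,t\xi_p,~\widehat h_1+\sigma_1^2,\dots,\widehat h_l+\sigma_l^2\Big).
\]
If $g=0$, then successively $t=0$, $\xi=0$ and $\sigma=0$. Thus $g$ is proper and $O$ is open.

The cone $O$ consists of the positive multiples of the points $(1-\sum_iu_i,u,s)$, with $u\in\inte\Delta$ and $s>0$, for which no $\xi$ above $u$ satisfies $h(\xi)\le s$. Let $O'$ be the open set of these pairs $(u,s)$. It is stable under decreasing $s$ within $s>0$. By compactness, its projection is exactly $U$. A partition of unity gives a continuous $\varepsilon(u)>0$ with $(u,\varepsilon(u)\one)\in O'$ for $u\in U$. Move $s$ linearly to $\min\{s,\varepsilon(u)\one\}$, and then to $\varepsilon(u)\one$. This is a deformation retraction of $O'$ onto a copy of $U$.

\smallskip\noindent
\textbf{Step 2: Positive definite matrices.} Let $e_0,\dots,e_d$ be the standard basis of $\R^{d+1}$, and put $\Pi_j=I-e_je_j^\top$. Regard $g_0\doteq g$ as a mapping into $e_0^\perp$. For $j\ge1$, let $g_j$ be a homogeneous quadratic mapping with image $\{v\in e_j^\perp:v_0\le0\}$: use a negative square in coordinate $0$ and differences of squares in the other coordinates, all in separate variables.

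After rescaling the variables, $\|g_j(y)\|\le\|y\|^2/2$ for all $j$. Moreover, there is $C$ such that every value $v$ of any $g_j$ has a preimage with $\|y\|^2\le C\|v\|$. Fix $\kappa\in\,]1,3/2]$ with $C(\kappa-1)\le1/4$. For $\omega=(x,y_0,\tau_0,\dots,y_d,\tau_d)$, with $x\in\R^{d+1}$ and $\tau_j\in\R$, set
\[
A(\omega)=\|\omega\|^2I+(\kappa-1)xx^\top+\sum_{j=0}^d\Big(g_j(y_j)e_j^\top+e_jg_j(y_j)^\top+\tau_j^2e_je_j^\top\Big).
\]
Let $Y(\omega)$ be the matrix obtained by placing side by side the column $x/2$ and the blocks $c\,\Pi_j/2$, where $c$ runs through the coordinates of $(y_j,\tau_j)$ and $j=0,\dots,d$. Then $A\succeq\|\omega\|^2I/2\succeq YY^\top$, so $N(\omega)\doteq A-YY^\top\succeq0$.

Call a matrix $P\succ0$ \emph{covered} if there is $\omega$ with $A(\omega)\preceq P$ and $P-N(\omega)$ singular. Given $A(\omega)\preceq P$, this singularity means that $P-A(\omega)$ and $Y(\omega)^\top$ have a common null vector $v\neq0$. Let $\lambda$ and $\Lambda$ be the least and greatest eigenvalues of $P$. We claim that
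\begin{equation}\label{covered}
P\text{ is covered}\iff\Lambda\ge\kappa\lambda,\text{ or }\Pi_jPe_j\text{ is a value of }g_j\text{ for some }j.
\end{equation}

Let $P$ be covered. If all the $(y_j,\tau_j)$ vanish, then $v\perp x$ and $Pv=\|x\|^2v$. Hence $\lambda\le\|x\|^2$, while $P\succeq A$ gives $\Lambda\ge\kappa\|x\|^2$. If some $(y_j,\tau_j)\ne0$, then $v$ is a multiple of $e_j$. So this $j$ is unique, $x\perp e_j$, and $\Pi_jPe_j=\Pi_jAe_j=g_j(y_j)$.

Conversely, suppose $\Lambda\ge\kappa\lambda$. Take for $x$ an eigenvector for $\Lambda$ with $\|x\|^2=\lambda$, set the other variables to zero, and take for $v$ an eigenvector for $\lambda$. Then $P$ is covered.

Suppose next that $\Lambda<\kappa\lambda$ and $\Pi_jPe_j=g_j(y_j)$. Since $\|\Pi_jPe_j\|\le(\kappa-1)\lambda$, we may assume $\|y_j\|^2\le\lambda/4$. Choose $\tau_j$ with $\|y_j\|^2+2\tau_j^2=P_{jj}$, and set the other variables to zero. Then $Ae_j=Pe_j$ and $Y^\top e_j=0$. On unit vectors of $e_j^\perp$, the quadratic form of $A$ equals $(P_{jj}+\|y_j\|^2)/2\le7\lambda/8$. Hence $A\preceq P$, and \eqref{covered} is proved.

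By \eqref{covered}, the matrices that are not covered form the set
\[
\mathcal H=\{P\succ0:~\Lambda<\kappa\lambda,~\Pi_0Pe_0\in O\}.
\]
The mapping $P\mapsto\Pi_0Pe_0$ from $\mathcal H$ to $O$ has convex fibres. It has the continuous section $o\mapsto c\|o\|I+oe_0^\top+e_0o^\top$, where $c>1$ and $(c+1)/(c-1)<\kappa$. It is therefore a homotopy equivalence.

\smallskip\noindent
\textbf{Step 3: Adding the boundary.} Let $Y$ have $s$ columns, and put $\rho=d+s+2$. Let $X$ be the $\rho\times(\rho-1)$ matrix whose first $d+1$ rows are $(X_1~~Y(\omega))$ and whose remaining rows form a matrix $X_2$. Here $X_1$ is square, and $X_1,X_2$ are free variables. Define
\[
Q(X_1,X_2,\omega)\doteq XX^\top+\big(N(\omega)\oplus0\big)\succeq0.
\]
We claim that a symmetric matrix $M$, with upper left block $P$ of order $d+1$, is a value of $Q$ if and only if for some $\omega$
\begin{equation}\label{value}
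A(\omega)\preceq P,\quad\text{and}\quad M-\big(N(\omega)\oplus0\big)\text{ is positive semidefinite and singular.}
\end{equation}
Necessity follows from $P=X_1X_1^\top+A(\omega)$ and the size of $X$. For sufficiency, choose $X_1$ with $X_1X_1^\top=P-A(\omega)$, and write the matrix in \eqref{value} as $\widetilde X\widetilde X^\top$ with $\widetilde X$ of size $\rho\times(\rho-1)$. The first $d+1$ rows of $\widetilde X$ have the same Gram matrix as the rows of $(X_1~~Y(\omega))$. Multiplying $\widetilde X$ on the right by an orthogonal matrix makes them equal, which proves the claim.

The form $\tr Q=\|X_1\|^2+\|X_2\|^2+\tr A(\omega)$, with Frobenius norms, is positive definite. In coordinates orthonormal for it, the values of $Q$ of trace one form a joint numerical range $W$, which we view in the affine space of symmetric matrices of trace one. Taking $\omega=0$ in \eqref{value} shows that $W$ contains all singular positive semidefinite matrices of trace one. Thus $\conv W$ consists of all positive semidefinite matrices of trace one, and its boundary lies in $W$.

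\smallskip\noindent
\textbf{Step 4: The omitted set.} Let $M\succ0$. The condition $A(\omega)\preceq P$ is preserved when $\omega$ is multiplied by a number in $[0,1]$. By \eqref{value} and continuity, $M$ is omitted by $Q$ if and only if
\[
M-\big(N(\omega)\oplus0\big)\succ0\quad\text{for all }\omega\text{ with }A(\omega)\preceq P.
\]
For fixed $P$, this is a convex condition on the other entries of $M$. It forces $P\in\mathcal H$, and it holds for $M=P\oplus I$ when $P\in\mathcal H$. So the cone of omitted positive definite matrices deformation retracts onto a copy of $\mathcal H$. This cone is homeomorphic to $]0,\infty[\,\times(\conv W\setminus W)$, and Steps 1 and 2 finish the proof.
\end{proof}

\section{Back to the robust problem}\label{back}

If $k_0=0$ in \eqref{prob}, the S-lemma expresses $\operatorname{val}(\beta)$, under the Slater condition, as a supremum of affine functions of $\beta$. With a fixed number of interval parameters, nothing of this convexity survives.

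\begin{corollary}[Universality of the robust optimal value]\label{robust}
Let $k_0=5000$, and let $\varphi:\,]-\infty,0[\,\to\R$ be continuous, nonincreasing and semialgebraic. There are quadratic functions $f,g_0,\dots,g_{k_0}$ on some $\R^n$ such that, for every $\beta<0$, problem \eqref{prob} has a point that is strictly feasible for all $\mu$, and $\operatorname{val}(\beta)=\varphi(\beta)$.
\end{corollary}

\begin{proof}
The set
\[
T=\{(\gamma,\beta)\in\R^2:~\gamma>\varphi(\beta')\text{ for some }\beta'<\min\{\beta,0\}\}
\]
is nonempty, open and semialgebraic, and $T+\R^2_+=T$. For $\beta<0$, we have $(\gamma,\beta)\in T$ if and only if $\gamma>\varphi(\beta)$. Apply Theorem \ref{upper} to $\R^2\setminus T$, and write $F=(f,h_1,\dots,h_{k+1})$, where $k+1=4806$. For $\beta<0$, the system
\[
f(x)<\gamma,\qquad\max_ih_i(x)<\beta
\]
is solvable if and only if $\gamma>\varphi(\beta)$. By continuity of $\varphi$,
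\[
\inf\{f(x):~\max_ih_i(x)\le\beta\}=\varphi(\beta).
\]
Introduce one more variable $s$. Put $g_i=(h_i-s)/2$ for $1\le i\le k+1$, $g_i=0$ for larger $i$, and $g_0=s+\sum_{i\ge1}g_i$. Then
\[
\max_{\mu\in[-1,1]^{k_0}}\Big(g_0+\sum_{i\geq1}\mu_ig_i\Big)=s+\sum_{i=1}^{k+1}\max\{h_i-s,0\}\ge\max_ih_i,
\]
with equality at $s=\max_ih_i$. Both assertions follow.
\end{proof}

\begin{example}
\upshape
$(i)$ For $N\ge1$, let $\varphi(\beta)=\int_\beta^0\prod_{j=1}^N(s+j)^2\,ds$. This decreasing polynomial has $2N-1$ inflection points in $]-\infty,0[$. It is a robust optimal value function on that interval, with a number of interval parameters independent of $N$.

$(ii)$ Theorem \ref{image} with $S=\{0\}\subset\R$ gives a quadratic mapping that omits exactly one point. With $S=\,]0,\infty[$, it gives quadratic forms that omit exactly one open ray. With $S=\{1,\dots,N\}$, exactly $N$ points are omitted, and Proposition \ref{limit} shows that the number of components must tend to infinity with $N$.
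\end{example}

We close with the limits of these results. The constants have not been optimized, and the number of variables grows with the complexity of the prescribed set. In Corollary \ref{robust}, a parameter may act on the quadratic, linear and constant terms together, and the infimum is not claimed to be attained. In particular, we make no universality claim for the two-parameter model of \cite{JL,FGP}. We do not know the least $k_0$ for which the corollary holds, nor whether $k$ in Theorem \ref{upper} must grow with $p$.

\end{document}
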